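# The Price of Allocating Lost Load to Renewable Investors: A Game-Theoretical Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Coyle, Sakti, and Botterud proposed replacing scarcity prices by a penalty that charges lost load to low-carbon investors. With a supply incentive, their game has a socially optimal equilibrium. Investors in that game choose their own shares of the lost load, and the design of a rule for assigning the shares was left open. We study this problem for renewable investors whose outputs contain independent site factors that the operator does not observe. A rule assigns non-negative shares from metered outputs and never raises an investor's share for supplying more. We identify an index $\alpha^*$ of the site distribution that limits all such rules. In every pure equilibrium with small investors under an hourly rule, the expected net penalty for lost load is at least the investors' missing money divided by $\alpha^*$. Without a price uplift, there are markets in which every pure equilibrium, under every rule and for any number of investors, costs at least nearly $1+1/\alpha^*$ times the large-market optimum. This factor is 2 for uniform site factors. For statistically identical investors, under regularity conditions that include no curtailment at the optimum, we determine the best limiting system cost exactly and construct rules that attain it. The factor $1+1/\alpha^*$ is tight in this class.

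## Nomenclature

| Symbol | Meaning |
|---|---|
| $X_i,\ c_i$ | Capacity and unit capital cost of investor $i$ |
| $\zeta_i,\ U_i$ | Public weather factor and unobserved site factor |
| $B_i,\ A_i,\ Q$ | Available output, supply, and total supply of investors |
| $D,\ \bar p,\ G$ | Demand, conventional capacity, and the gap $D-\bar p$ |
| $L,\ \phi_i$ | Lost load and investor $i$'s share of it |
| $V,\ \bar\pi,\ v$ | Value of lost load, shortage price, and net penalty rate $V-\bar\pi$ |
| $\langle Y\rangle$ | Expectation of $Y$, averaged over the hours |

## I. Introduction

Limiting electricity prices protects consumers, but it removes revenue that investors need to recover their capital costs. This is the missing-money problem [2]. Zhao, Coyle, Sakti, and Botterud [1] proposed a way to restore investment incentives without a capacity market. The price is bounded by the marginal cost of conventional energy resources (CERs), and investors pay the value of lost load for any unserved demand. This is the P-mechanism. A quadratic supply incentive turns it into the PI-mechanism, and a further price uplift gives the PIU mechanism. One equilibrium of the P-mechanism approaches the social optimum as investors are replicated, and one equilibrium of the PI-mechanism is optimal for any number of investors [1, Props. 4 and 5].

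These results treat each share of the lost load as a decision of the investor, linked to the other decisions by the power balance. An investor who cuts supply must absorb the entire added shortfall, because the other shares stay fixed. An operator can reproduce this only if it knows who made the cut. What it sees is a meter reading, and a low reading may come from low investment or from bad luck at the site. The design of an allocation rule is left open in [1, Sec. V.A]. We ask:

- *If lost load must be assigned from metered outputs, how close to the social optimum can any rule bring the market?*

The obstacle is that the penalties add up to the value of the load that is actually shed. With noisy outputs, the marginal incentive created by a non-negative charge is limited by its expected size. Strong investment incentives therefore require real outages.

### A. Related work

Recent work bounds the efficiency loss from strategic storage [3], [4], and designs transfers that align producers' profits with welfare [5], [6]. Other work studies reliability under price caps [7] and in capacity markets [8]. To our knowledge, the allocation problem of [1] has no earlier lower bound or optimal rule.

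The closest ideas come from contract theory. Holmström [9] showed that budget-balanced sharing of a joint output causes free riding, and studied relative performance evaluation. Efficiency can return when deviators are statistically distinguishable [10] or can be monitored [11]. The use of likelihood ratios to bound one-sided incentives is classical [12], [13], and worst-case losses under limited liability are studied in [14]. Abreu, Milgrom, and Pearce [15] showed that wasteful punishments in repeated partnerships cost the gain from deviating divided by a likelihood ratio minus one. Our lower bound adapts that reasoning. Our rule uses the ratio form of a contest [16], with a penalty in place of a prize as in [17].

The present problem differs because the designer cannot choose the size of the punishment. It is the physical shortage, which is itself an equilibrium outcome. We determine the best attainable outcome for arbitrary site distributions, allowing all deviations in both capacity and supply.

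### B. Our contributions

We consider variable renewable energy (VRE) investors, pure equilibria, and the monotone rules of Definition 1.

*A bound for all rules:* For small investors under hourly rules, the net penalty for lost load is at least the missing money divided by $\alpha^*$ (Proposition 2). Without uplift, the system cost can be forced to nearly $1+1/\alpha^*$ times the large-market optimum, however many investors compete (Proposition 3). Even when $\alpha^*=\infty$, the gap with $n$ investors can be of order at least $1/\sqrt{\ln n}$ (Proposition 4).

*A matching rule:* For regular homogeneous markets, we construct anonymous rules and prove that they have exact equilibria for all large $n$ (Proposition 6). They attain the best limiting cost among markets of small investors. This gives a necessary and sufficient condition for approaching the social optimum (Proposition 7). Under the PI-mechanism, the construction also needs a lower bound on the value of lost load.

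Sections II and III give the model and the game. Section IV presents the lower bounds and Section V the matching rule. All proofs are in the appendices.

## II. System model

We use the single-node model of [1], with quadratic CER costs and $n$ VRE investors.

### A. Scenarios and investors

A scenario $\omega=(s,U_1,\dots,U_n)$ covers $T$ hours. The public state $s$ takes finitely many values. For each hour, it fixes the demand $D$, the CER cost $g(p)=\frac12ap^2+bp$ with $a>0$, the uplift $\Delta\ge0$, and weather factors $\zeta_i\in[0,1]$. The site factors $U_i\in[0,1]$ are independent of each other and of $s$. They represent, for example, outages, icing, or the quality of the local resource. Their distributions may be discrete or continuous.

We suppress the state and hour indices. Conditions on parameters apply in every state and hour. We write $\langle Y\rangle=\mathbb E\frac1T\sum_tY[t]$ and express all costs per hour.

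Investor $i$ chooses a capacity $X_i\ge0$ at unit cost $c_i>0$. It also chooses a supply $A_i$, which may depend on the whole scenario as in [1], subject to
$$0\le A_i\le B_i:=\zeta_iU_iX_i,\qquad Q:=\sum_jA_j\le D.$$

### B. System operator

Let $\bar p>0$ be the remaining CER capacity and let $G=D-\bar p$. The lost load and the price are
$$L=(G-Q)^+,\qquad \pi(Q)=\Delta+b+a\min\{\bar p,D-Q\}.$$
During a shortage the price is $\bar\pi=\Delta+b+a\bar p$. With $V$ the value of lost load, we assume throughout that
$$v:=V-\bar\pi>aG^+. \tag{1}$$
The system cost is $\sum_ic_iX_i+\langle\Phi(Q)\rangle$, where
$$\Phi(Q)=g(\min\{\bar p,D-Q\})+V(G-Q)^+.$$

### C. Social-optimum benchmark

Call a market *homogeneous* if $c_i=c$, $\zeta_i=\zeta$, $b>0$, $\Delta=0$, and the $U_i$ are identically distributed with mean $\mu>0$. For a total capacity $K$, put
$$Q_K=\min\{D,\mu\zeta K\},\qquad C(K)=cK+\langle\Phi(Q_K)\rangle.$$
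The function $\Phi$ is convex and non-increasing, so $C$ is convex. Let $K^\dagger$ be its smallest minimizer and let $C^\dagger=C(K^\dagger)$.

By Jensen's inequality, every profile costs at least $C^\dagger$. By the law of large numbers, equal capacities $K^\dagger/n$ approach this cost. Thus $C^\dagger$ is the limit of the social optimum as $n\to\infty$.

## III. Game theory model with an allocation rule

### A. Rules and profits

**Definition 1 (Allocation rule).** A rule maps the public state and the metered supplies of all investors in all $T$ hours measurably to shares $\phi_i$. In each hour,
$$\phi_i\ge0,\qquad \sum_i\phi_i=L,$$
and $\phi_i$ is non-increasing in each of investor $i$'s own supplies. A rule is *hourly* if the shares for an hour use no supplies from other hours.

The two displayed conditions are constraints of [1]. Monotonicity says that withholding never lowers a share. A rule may treat investors differently and may depend on all model data, including capital costs. It does not observe the realized $U_i$ or the chosen $X_i$. Proposition 5 considers observed nameplate capacity.

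If site factors change every hour and the rule is hourly, take $T=1$. If they are persistent, $T$ may be the whole horizon.

The profit of investor $i$ is that of [1], with the share now set by the rule:
$$f_i=\Big\langle\pi(Q)(A_i+\phi_i)+\tfrac\xi2a(A_i+\phi_i)^2-V\phi_i\Big\rangle-c_iX_i. \tag{2}$$
The P-mechanism has $\xi=0$ and $\Delta=0$. The PI-mechanism has $\xi=1$ and $\Delta=0$. The PIU mechanism has $\xi=1$ and $\Delta\ge0$. An *equilibrium* is a pure profile at which no investor gains from any feasible change of capacity and supply.

Define the *missing money* of investor $i$ as
$$M_i=c_iX_i-\langle\pi(Q)A_i+\xi aA_i^2\rangle.$$
The last term allows for the supply incentive. Its sum over investors vanishes when total capacity is bounded and individual capacities tend to zero.

### B. Detectability of underinvestment

**Definition 2 (Detectability index).** For a site factor $U$, let $\alpha^*$ be the supremum of all $\alpha\ge0$ for which some bounded non-increasing $w:[0,\infty)\to[0,\infty)$ satisfies
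$$\mathbb Ew(U)=1,\qquad \mathbb Ew(\theta U)\ge1+\alpha(1-\theta)\quad\text{for all }\theta\in[0,1]. \tag{3}$$

Thus $\alpha^*$ is the largest amount of unrecovered investment that one dollar of expected penalty can sustain.

**Proposition 1.** *Let $U$ have mean $\mu$ and distribution function $F$.*

1. *$\alpha^*\ge\mu/(1-\mu)$, where the right side is $\infty$ if $\mu=1$.*
2. *If $\Pr(U=0)=q>0$, then $\alpha^*\le(1-q)/q$.*
3. *If $F(u)/u^\beta$ is non-increasing on $(0,1]$ for some $\beta>0$, then $\alpha^*\le\beta$.*

A site that fails with probability $q$ and is otherwise fully available therefore has $\alpha^*=(1-q)/q$. If $F(u)=u^\beta$, then $\alpha^*=\beta$. In both cases $1+1/\alpha^*=1/\mu$.

## IV. Lower bounds for all allocation rules

### A. Lost load and missing money

**Proposition 2.** *Consider an equilibrium of the P, PI, or PIU mechanism under any rule, and let $\bar x=\max_jX_j$. Suppose that one of the following holds:*

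- *(H) The rule is hourly and $\bar x<\min\{\bar p,\bar\pi/(2a)\}$.*
- *(N) $a\bar x<b+\Delta$ and $\sum_j\zeta_jX_j\le D$.*

*Then every investor whose site factor has a finite index $\alpha_i^*$ satisfies $M_i\le\alpha_i^*\langle v\phi_i\rangle$. In particular, if all indices are at most $\alpha^*\in(0,\infty)$, then*
$$\langle vL\rangle\ \ge\ \frac1{\alpha^*}\sum_iM_i. \tag{4}$$

The bound does not depend on $n$, and the investors may differ in costs and weather.

For illustration, take $V=3500$ \$/MWh as in [1], and suppose the missing money is 20 \$ per MWh of VRE supply. With uniform site factors, (4) forces lost load of at least 0.57% of VRE supply. With a 5% outage probability it forces at least 0.03%. An uplift relaxes the bound by paying the missing money directly.

### B. Worst-case system cost

Fix a site distribution with mean $\mu>0$, and let $\varepsilon\in(0,\frac12]$. Let $\mathcal M_\varepsilon$ be the homogeneous market with one public state, $T$ identical hours, and
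$$\zeta=1,\quad c=\mu,\quad D=\frac3{\mu^2},\quad G=1,\quad V=\frac1\varepsilon,\quad a=\frac{\varepsilon}{4D^2},\quad b=2aD.$$

**Proposition 3.** *Suppose $\alpha^*<\infty$. In $\mathcal M_\varepsilon$ we have $1\le C^\dagger\le1+\varepsilon$. For every $n$, every $T$, and every rule, each equilibrium of the P- or PI-mechanism has system cost at least*
$$C^\dagger+\frac{(1-\varepsilon)^2}{\alpha^*+\varepsilon}.$$

This covers asymmetric and concentrated equilibria. When $U$ has finite support, $\mathcal M_\varepsilon$ is an instance of the model in [1], whose PI game has an exactly optimal equilibrium for every $n$. The loss therefore comes from having to assign the shares.

An infinite index removes the constant gap, but convergence can still be very slow.

**Proposition 4.** *Let $F(u)=\exp(-(\ln u)^2)$ on $(0,1]$. Then $\alpha^*=\infty$. Nevertheless, in $\mathcal M_{1/2}$ with $n\ge2$ investors and any rule, the cost of each equilibrium of the P- or PI-mechanism exceeds the $n$-investor social optimum by at least*
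$$\frac1{13\sqrt{\ln n}}-\frac1n-\frac1{\mu\sqrt n}.$$

### C. Observed nameplate capacity

Suppose the rule also observes nameplate capacities $Y_i$, while each investor chooses a hidden performance level $e_i\in[0,1]$, such as maintenance or weatherization. Effective capacity is $X_i=e_iY_i$, and its cost is $Y_ik(e_i)$ for a differentiable function $k$.

**Proposition 5.** *Consider an equilibrium of this game that satisfies (H) or (N). Suppose $e_i\in(0,1)$ minimizes $k(e)/e$, with minimum value $c_i$. If $U_i$ satisfies part 3 of Proposition 1, then $M_i\le\beta\langle v\phi_i\rangle$.*

A social optimum uses the least-cost performance level. When that level is interior, the optimum must therefore still satisfy the bound in order to be such an equilibrium.

## V. Relative-output rule

### A. Candidate capacities

For a homogeneous market, define
$$L_K=(G-Q_K)^+,\qquad M(K)=cK-\langle\pi(Q_K)Q_K\rangle,\qquad \Lambda(K)=\langle vL_K\rangle.$$
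Call the market *regular* if:

- $M(K^\dagger)>0$, so that there is missing money at the optimum;
- $\zeta K^\dagger<D$, so that the optimum needs no curtailment;
- $\zeta>0$ whenever $G>0$.

Put $\alpha^\dagger=M(K^\dagger)/\Lambda(K^\dagger)\in(0,\infty]$.

**Lemma 1.** *In a regular market, for each $\alpha\in(0,\infty)$ the function $M-\alpha\Lambda$ has a unique zero $K_\alpha>0$. It is negative below $K_\alpha$ and positive above, and $\Lambda(K_\alpha)>0$. The map $\alpha\mapsto K_\alpha$ is continuous and strictly increasing, and $K_\alpha\to K^\dagger$ as $\alpha\uparrow\alpha^\dagger$.*

We write $K_{\alpha^\dagger}=K^\dagger$ also when $\alpha^\dagger=\infty$.

### B. Model of the rule

**Lemma 2.** *For $0<\alpha<\alpha^*$, there is a non-increasing function $w$ on $[0,\infty)$, bounded above and away from zero, such that $x\mapsto w(e^x)$ has bounded derivatives of every order. It can be chosen so that $h(\theta)=\mathbb Ew(\theta U)$ satisfies $h(1)=1$, $h''(1)>0$, and*
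$$\inf_{\theta\ge0,\ |\theta-1|\ge\delta}\ [h(\theta)+\alpha\theta]>1+\alpha\quad\text{for every }\delta>0. \tag{5}$$

With this $w$, the *relative-output rule of strength $\alpha$* is
$$\phi_i=L\,\frac{w(n\mu A_i/Q)}{\sum_jw(n\mu A_j/Q)}, \tag{6}$$
with equal shares when $Q=0$.

Raising $A_i$ weakly lowers $L$ and investor $i$'s weight, and weakly raises the other weights. A sole supplier's share is at most $L/n$, so monotonicity also holds at $Q=0$. Hence (6) is an anonymous hourly rule. Its weights depend only on $\alpha$ and the site distribution.

### C. Analysis of the Nash equilibrium

**Proposition 6.** *Consider a regular market. Let $0<\alpha<\alpha^*$, $\alpha\le\alpha^\dagger$, and $2\alpha v>\xi aG$. For all large $n$, rule (6) has a symmetric equilibrium without curtailment. Along these equilibria, total capacity tends to $K_\alpha$ and system cost tends to $C(K_\alpha)$.*

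The condition $2\alpha v>\xi aG$ always holds under the P-mechanism. Under the PI-mechanism it follows from (1) when $\alpha\ge\frac12$.

**Proposition 7 (Best limiting cost).** *In a regular market, let $\alpha^\circ=\min\{\alpha^*,\alpha^\dagger\}$ and $K^\circ=K_{\alpha^\circ}$.*

1. *Take any sequence of rules and equilibria with $\max_iX_i\to0$, in which either the rules are hourly or $\zeta\sum_iX_i\le D$. The lower limit of the system cost is at least $C(K^\circ)$.*
2. *If $2\alpha^\circ v>\xi aG$, a sequence of relative-output rules has symmetric equilibria whose cost tends to $C(K^\circ)$.*
3. *$C(K^\circ)=C^\dagger$ if and only if $\alpha^*\ge\alpha^\dagger$. In all cases,*
$$C(K^\circ)\le C^\dagger+\frac{M(K^\dagger)}{\alpha^*}\le\Big(1+\frac1{\alpha^*}\Big)C^\dagger.$$

In these markets, small investors can be led to the optimum exactly when the optimum already sheds enough load to satisfy (4). Exact replicas of one VRE type, as in [1, Prop. 4], correspond to $U\equiv1$ and $\alpha^*=\infty$. For them, the optimum is approached under explicit rules.

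The market $\mathcal M_\varepsilon$ is regular, and it meets the condition in part 2 for small $\varepsilon$. Propositions 3 and 7 thus give, for every site distribution with positive mean,
$$\sup_{\text{regular markets}}\frac{C(K^\circ)}{C^\dagger}=1+\frac1{\alpha^*}.$$

## VI. Conclusion

The optimality of the lost-load penalty depends on attributing each shortfall to the investor who caused it. When shares must be inferred from noisy outputs, a dollar of expected penalty supports at most $\alpha^*$ dollars of missing money. In large regular markets, relative-output rules attain this limit.

The results concern pure equilibria, monotone rules, and VRE without storage. The matching construction needs statistically identical investors and no curtailment at the optimum. We do not cover rules that pool many independent draws of a site factor or that pay bonuses through negative shares. These are natural directions for designs that seek to avoid the bound.

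## Appendix I: Proof of Proposition 1

For part 1 with $\mu<1$, take $w(u)=(1-u)^+/(1-\mu)$ in (3). If $\mu=1$, take $w(u)=1+\alpha\mathbf 1\{u<1\}$ for any $\alpha$.

For part 2, (3) gives $1\ge qw(0)$ and $w(0)\ge1+\alpha$.

For part 3, the hypothesis gives $F(y/\theta)\le\theta^{-\beta}F(y)$ for $y\ge0$ and $0<\theta\le1$. The same holds for left limits. Every non-empty set $\{w>z\}$ is an interval starting at zero, so integration over $z$ yields
$$\mathbb Ew(\theta U)\le\theta^{-\beta}\,\mathbb Ew(U). \tag{7}$$
Compare with (3) and let $\theta\uparrow1$. ∎

## Appendix II: Proofs of Propositions 2 and 5

**Step 1: Separating the penalty.** A share is positive only when $\pi=\bar\pi$. Hence (2) can be written as $f_i=\langle r_i-\psi_i\rangle-c_iX_i$, where
$$r_i=\pi(Q)A_i+\tfrac\xi2aA_i^2,\qquad \psi_i=\int_0^{\phi_i}\big[v-\xi a(A_i+x)\big]\,dx. \tag{8}$$
If $\phi_i>0$, then $A_i+\phi_i\le G$, so the integrand is positive by (1). Thus $0\le\psi_i\le v\phi_i$. Raising any of investor $i$'s supplies weakly lowers both the integrand and the upper limit. So $\psi_i$ is non-increasing in these supplies.

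**Step 2: Curtailment does not affect penalties.** The right derivative of $r_j$ in $A_j$ is at least $\pi(Q)-aA_j$.

Under (N), this is positive and raising $A_j$ to $B_j$ is feasible. By Step 1, the equilibrium has $A_j=B_j$ almost surely for all $j$.

Under (H), the derivative is at least $\bar\pi-2a\bar x>0$ while $Q<G+\bar x$, and $G+\bar x<D$. On the event $\{Q<G+\bar x,\ A_j<B_j\}$, investor $j$ would gain by adding $\min\{B_j-A_j,\ G+\bar x-Q\}$. This event is therefore null. If instead $Q\ge G+\bar x$, there is no shortage even after removing any one investor.

In both cases, for each $\theta\in[0,1]$, almost surely
$$\psi_i(\theta A_i,A_{-i})=\psi_i(\theta B_i,B_{-i}).$$
Define $w_i(u)=\langle\psi_i(u\zeta_iX_i,B_{-i})\rangle$. It is bounded, non-negative, and non-increasing. Since $U_i$ is independent of $(s,U_{-i})$,
$$\langle\psi_i(\theta A_i,A_{-i})\rangle=\mathbb Ew_i(\theta U_i),\qquad \mathbb Ew_i(U_i)\le\langle v\phi_i\rangle. \tag{9}$$

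**Step 3: Scaling down.** The deviation $(\theta X_i,\theta A_i)$ is feasible and does not lower the price. Since $\theta^2\ge1-2(1-\theta)$, it reduces $r_i$ by at most $(1-\theta)(\pi(Q)A_i+\xi aA_i^2)$. It saves $(1-\theta)c_iX_i$ in capital cost. The equilibrium condition gives
$$\mathbb Ew_i(\theta U_i)-\mathbb Ew_i(U_i)\ge(1-\theta)M_i. \tag{10}$$
There is nothing to prove if $M_i\le0$. Otherwise, for $\eta>0$, the function $(w_i+\eta)/(\mathbb Ew_i(U_i)+\eta)$ satisfies (3) with $\alpha=M_i/(\mathbb Ew_i(U_i)+\eta)$. Letting $\eta\downarrow0$ and using (9) gives $M_i\le\alpha_i^*\langle v\phi_i\rangle$. Summing over $i$ proves Proposition 2.

**Step 4: Observed nameplates.** Hold all nameplates fixed, so that Steps 1 and 2 still apply. In Step 3, use the deviation $(\theta e_i,\theta A_i)$. By (7),
$$Y_i[k(e_i)-k(\theta e_i)]-(1-\theta)\langle\pi(Q)A_i+\xi aA_i^2\rangle\le(\theta^{-\beta}-1)\langle v\phi_i\rangle.$$
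Divide by $1-\theta$ and let $\theta\uparrow1$. At an interior minimum of $k(e)/e$, we have $Y_ie_ik'(e_i)=Y_ik(e_i)=c_iX_i$. This proves Proposition 5. ∎

## Appendix III: Proofs of Propositions 3 and 4

**Step 1: The market.** In $\mathcal M_\varepsilon$, we have $\pi(Q)+aA_i\le4aD\le\varepsilon$ and $0\le g(\bar p)\le3aD^2\le\varepsilon$. The slope of $\Phi$ is $-V$ below $Q=1$ and lies in $[-\varepsilon,0)$ above it. Hence $K^\dagger=1/\mu$ and $C^\dagger=1+g(\bar p)$. Moreover,
$$Q+\Phi(Q)\ge C^\dagger+(V-1)L.$$
For a profile with total capacity $K$, we have $\langle Q\rangle\le\mu K$. Therefore
$$\text{system cost}\ge C^\dagger+(V-1)\langle L\rangle, \tag{11}$$
$$\sum_iM_i\ge(1-\varepsilon)\langle Q\rangle\ge(1-\varepsilon)(1-\langle L\rangle). \tag{12}$$

If $K>D$, the cost is at least $3/\mu\ge C^\dagger+1/\mu$. This exceeds the lower bounds on cost derived below, since $1/\mu\ge1$ and $1/\mu\ge1/\alpha^*$ by Proposition 1. We may thus assume $K\le D$, in which case (N) holds.

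**Step 2: Proposition 3.** By (4) and (12), $(1-\varepsilon)(1-\langle L\rangle)\le\alpha^*V\langle L\rangle$. So $\langle L\rangle\ge(1-\varepsilon)/(\alpha^*V+1)$. Substitute this into (11) with $V=1/\varepsilon$.

**Step 3: Proposition 4.** For $\ell\ge1$, take $w(u)=e^{\ell^2}\mathbf 1\{u\le e^{-\ell}\}$. With $x=\ln(1/\theta)$,
$$\ln\mathbb Ew(\theta U)=\ell^2-\big((\ell-x)^+\big)^2\ge\ell\min\{x,\ell\}\ge\ell(1-\theta).$$
Thus (3) holds with $\alpha=\ell$, and $\alpha^*=\infty$.

Extend $F$ by 1 beyond $u=1$. It is continuously differentiable on $(0,\infty)$, and
$$yF'(y)=2F(y)\sqrt{\ln(1/F(y))}\le\sqrt{8\ln n}\,\big(F(y)+n^{-2}\big). \tag{13}$$
The inequality is immediate when $F(y)\ge n^{-2}$. Otherwise it holds because $p\sqrt{\ln(1/p)}$ increases on $(0,\frac14]$.

Here $V=2$, so $0\le w_i\le2$. Since $w_i$ is non-increasing and $U$ has no atoms, there is a measure $\lambda_i$ on $(0,\infty)$ of mass at most 2 such that
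$$\mathbb Ew_i(\theta U)=w_i(\infty)+\int F(y/\theta)\,d\lambda_i(y)\qquad(\theta>0).$$
Inequality (10) did not require a finite index. Divide it by $1-\theta$ and let $\theta\uparrow1$. Dominated convergence, (9), and (13) give
$$M_i\le\int yF'(y)\,d\lambda_i(y)\le2\sqrt{8\ln n}\,\big(\langle\phi_i\rangle+n^{-2}\big).$$
Sum over $i$ and use (12):
$$\langle L\rangle\ge\frac1{1+4\sqrt{8\ln n}}-\frac1n\ge\frac1{13\sqrt{\ln n}}-\frac1n.$$
By (11), the cost exceeds $C^\dagger$ by at least this amount. Finally, equal capacities $1/(\mu n)$ with full supply cost at most $C^\dagger+2\,\mathbb E|Q-1|\le C^\dagger+1/(\mu\sqrt n)$, because $\operatorname{Var}U\le\frac14$. ∎

## Appendix IV: Proofs of Lemmas 1 and 2

**Part 1: Lemma 1.** The price is positive, and both $\pi(Q_K)$ and $Q_K/K$ are non-increasing in $K$. So $m(K)=M(K)/K$ is continuous and non-decreasing, and it tends to $c$. The function $\Lambda(K)/K$ is non-increasing, and strictly decreasing where it is positive.

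Suppose $\Lambda(K_0)=0$ for some $K_0<K^\dagger$. Then $C'=m$ on $(K_0,K^\dagger)$, so the left derivative of $C$ at $K^\dagger$ is positive. This contradicts optimality. Hence $\Lambda>0$ on $[0,K^\dagger)$, while $M>0$ on $[K^\dagger,\infty)$. In particular, $M$ and $\Lambda$ have no common zero.

The non-decreasing function $m(K)-\alpha\Lambda(K)/K$ runs from $-\infty$ to $c$. At any zero we have $\Lambda>0$, so it is strictly increasing there. This gives the unique zero and the sign pattern. The sign pattern gives continuity and strict monotonicity in $\alpha$.

If $\alpha^\dagger<\infty$, its zero is $K^\dagger$. Otherwise $K_\alpha<K^\dagger$ for all $\alpha$, and each $K<K^\dagger$ lies below $K_\alpha$ for large $\alpha$. ∎

**Part 2: Lemma 2.** Choose $\alpha<\beta_1<\beta_2<\alpha_0$ and a function $w_0$ satisfying (3) for $\alpha_0$. Choose $\theta_1\in(0,1)$ so close to 1 that
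$$\frac{\beta\theta_1}{1+\beta(1-\theta_1)}>\alpha\quad\text{for all }\beta\in[\beta_1,\beta_2]. \tag{14}$$
Then choose $\eta>0$ with $(1+\eta)\theta_1\le1$ and $d:=(\alpha_0-\beta_2)(1-\theta_1)-\alpha_0\eta>0$.

Let $\ln Z$ have a smooth density supported in $[0,\ln(1+\eta)]$. Put $w_1(u)=\mathbb Ew_0(Zu)$ and $h_1(\theta)=\mathbb Ew_1(\theta U)$. The function $w_1(e^x)$ is the convolution of a bounded function with a smooth compactly supported kernel, so all its derivatives are bounded. Hence $h_1$ is smooth on $(0,\infty)$.

Let $H_\beta(\theta)=h_1(\theta)+\beta\theta$ for $\beta\in[\beta_1,\beta_2]$. We have $H_\beta(1)\le1+\beta$. For $\theta\le\theta_1$, (3) gives
$$H_\beta(\theta)\ge1+\alpha_0\big(1-(1+\eta)\theta\big)+\beta\theta\ge1+\beta+d.$$
So $H_\beta$ attains its minimum, and does so only in $(\theta_1,\infty)$.

Each minimizer is a supergradient of the concave function $\beta\mapsto\min H_\beta$. The minimizer is therefore unique for almost every $\beta$. By Sard's theorem, $-\beta$ is also a regular value of $h_1'$ for almost every $\beta$. Fix a $\beta$ with both properties, and let $\theta_0$ be the minimizer. Then $h_1''(\theta_0)>0$ and $h_1(\theta_0)\le1+\beta(1-\theta_1)$.

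Set $\kappa=\alpha/(\beta\theta_0)$ and
$$w(u)=\kappa w_1(\theta_0u)+1-\kappa h_1(\theta_0).$$
The added constant is positive by (14). We have $h(1)=1$, and $h(\theta)+\alpha\theta$ equals $\kappa H_\beta(\theta_0\theta)$ plus a constant. This gives $h''(1)>0$ and (5). ∎

## Appendix V: Proof of Proposition 6

Let $\mathcal K$ be a small compact interval with $K_\alpha$ in its interior, on which $\zeta K<D$. For $K\in\mathcal K$, let investors $2,\dots,n$ each build $K/n$ and supply all available output. Write investor 1's capacity as $\theta K/n$. Let $J_n(\theta,K)$ be $-nf_1$ when investor 1 also supplies all available output.

Hours with $\zeta=0$ have no supply and no shortage, so we ignore them. All estimates below are uniform in $K\in\mathcal K$.

**Step 1: Large deviations and curtailment.** Let $Q_{-1}$ be the others' supply and let $L_{-1}=(G-Q_{-1})^+$. For any feasible supply $A$, we have $\pi(Q_{-1}+A)=\pi(Q_{-1})-a(A-L_{-1})^+$. Since $A/2-(A-L_{-1})^+\le L_{-1}/2$,
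$$r_1\le A\big[\pi(Q_{-1})+\tfrac\xi2aL_{-1}\big].$$
The bracket is positive and independent of $U_1$. Every supply plan therefore satisfies
$$-nf_1\ge\theta\Big(cK-\big\langle\mu\zeta K\big[\pi(Q_{-1})+\tfrac\xi2aL_{-1}\big]\big\rangle\Big).$$
The coefficient of $\theta$ converges to $M(K)-\frac\xi2\langle aQ_KL_K\rangle$. At $K_\alpha$ this is at least $\langle(\alpha v-\frac\xi2aG)L_K\rangle>0$.

After shrinking $\mathcal K$, the coefficient is bounded away from zero for large $n$. Since $J_n(1,K)$ is bounded, there is a constant $\Theta\ge2$ such that every deviation with $\theta>\Theta$ is worse than $\theta=1$ with full supply.

For $\theta\le\Theta$ and large $n$, full supply is feasible and the marginal revenue is at least $b-a\Theta K/n>0$. Full supply is then optimal, because $\psi_1$ is non-increasing. It remains to minimize $J_n(\cdot,K)$ on $[0,\Theta]$.

**Step 2: The limiting objective.** Put $S=\sum_{j\ge2}U_j$ and $\tau=n\mu/(\theta U_1+S)$. Then $\phi_1=L\sigma_n/n$, where
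$$\sigma_n(\theta)=\frac{w(\tau\theta U_1)}{\frac1n\big[w(\tau\theta U_1)+\sum_{j\ge2}w(\tau U_j)\big]},$$
and $\sigma_n=1$ if total supply is zero. These functions are uniformly bounded.

Almost surely, $\tau\to1$ uniformly on $[0,\Theta]$ and $\frac1n\sum_{j\ge2}w(U_j)\to1$. Lemma 2 gives $|w(\tau u)-w(u)|=O(|\ln\tau|)$ uniformly in $u\ge0$. Hence $\sigma_n(\theta)\to w(\theta U_1)$ uniformly. Also $Q\to Q_K$ uniformly. By (8) and dominated convergence,
$$J_n(\theta,K)\to J(\theta,K):=\theta M(K)+\Lambda(K)h(\theta) \tag{15}$$
uniformly on $[0,\Theta]\times\mathcal K$.

**Step 3: Local strict convexity.** Restrict $\theta$ to $[\frac12,2]$, and let primes denote derivatives in $\theta$. We have
$$(\ln\tau)'=-\frac{U_1}{\theta U_1+S},\qquad (\ln\tau)''=\big((\ln\tau)'\big)^2.$$
These are bounded in absolute value by 2 and 4, and almost surely tend to zero uniformly.

Each weight in $\sigma_n$ is either the constant $w(0)$ or the function $w(e^x)$ evaluated at $x=\ln\tau+\ln U_j$, with $\ln\theta$ added for $j=1$. The denominator is bounded away from zero, and its first two derivatives tend to zero. By Lemma 2, $\sigma_n$ and its first two derivatives are bounded by a deterministic constant, and $\sigma_n''\to\partial_\theta^2w(\theta U_1)$ uniformly, almost surely.

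From (8),
$$n\psi_1=Ly-\frac{\xi a}{2n}L^2\sigma_n^2,\qquad y=\sigma_n\,(v-\xi aA_1).$$
For large $n$ we have $y\ge0$. The function $L$ is convex and piecewise linear in $\theta$, with slope $O(1/n)$. In the sense of distributions,
$$(Ly)''=L''y+2L'y'+Ly''\ge vL\sigma_n''-O(1/n).$$
The second derivative of $L^2\sigma_n^2$ is bounded. The revenue $A_1\pi(Q)$ is concave in $\theta$, since $\pi$ is concave and non-increasing. The second derivative of $\frac{n\xi}2aA_1^2$ is $O(1/n)$. Together these give
$$J_n''\ge\langle vL\sigma_n''\rangle-O(1/n)=\Lambda(K)h''(\theta)-o(1).$$

Choose $\delta\in(0,\frac12)$ with $h''>0$ on $I=[1-\delta,1+\delta]$, and shrink $\mathcal K$ so that $\Lambda>0$ on it. Then $J_n(\cdot,K)$ is strictly convex on $I$ for large $n$.

**Step 4: A fixed point.** At $K_\alpha$ we have $J=\Lambda(K_\alpha)[h(\theta)+\alpha\theta]$. By (5) and (15), we can shrink $\mathcal K$ so that, for large $n$, every $\theta\in[0,\Theta]$ outside the interior of $I$ is worse than $\theta=1$, for both $J_n$ and $J$.

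Thus $J_n(\cdot,K)$ has a unique minimizer $\theta_n(K)$. It is continuous in $K$, because $J_n$ is continuous on $I\times\mathcal K$. By (15), it converges to the unique minimizer of $J(\cdot,K)$.

Property (5) gives $h'(1)=-\alpha$, so $\partial_\theta J(1,K)=M(K)-\alpha\Lambda(K)$. By Lemma 1, for large $n$ we have $\theta_n>1$ at the left end of $\mathcal K$ and $\theta_n<1$ at the right end. Hence $\theta_n(K_n)=1$ for some $K_n\in\mathcal K$. By Step 1 and symmetry, capacities $K_n/n$ with full supply form an equilibrium.

The interval $\mathcal K$ can be arbitrarily small, so we can choose $K_n\to K_\alpha$. The system cost converges by the law of large numbers. ∎

## Appendix VI: Proof of Proposition 7

**Part 1.** If $\alpha^*\ge\alpha^\dagger$, then $C(K^\circ)=C^\dagger$, which bounds the cost of every profile. Suppose $\alpha^*<\alpha^\dagger$. We may pass to a subsequence along which the cost tends to a finite lower limit and total capacity converges to some $K$.

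Eventually $a\bar x<b$. An investor with spare output then gains by supplying more whenever $Q<D$, so $Q=\min\{D,\sum_iB_i\}$ almost surely. Given $s$, the variance of $\sum_iB_i$ is at most $\bar x\sum_iX_i\to0$. Thus $Q\to Q_K$ in mean square. Also $\sum_iA_i^2\le\bar x\sum_iX_i\to0$.

It follows that the cost tends to $C(K)$, that $\sum_iM_i\to M(K)$, and that $\langle vL\rangle\to\Lambda(K)$. Condition (H) or (N) eventually holds, so Proposition 2 gives $M(K)\le\alpha^*\Lambda(K)$. By Lemma 1, $K\le K^\circ<K^\dagger$. Convexity gives $C(K)\ge C(K^\circ)$.

**Part 2.** Apply Proposition 6 to strengths increasing to $\alpha^\circ$ from below. By Lemma 1, the limiting costs tend to $C(K^\circ)$. A diagonal sequence proves the claim.

**Part 3.** The equivalence follows from Lemma 1, since $K^\dagger$ is the smallest minimizer of $C$. For the inequality, we may assume $\alpha^*<\alpha^\dagger$. On $[K^\circ,K^\dagger]$, the function $C-\Lambda$ has derivative $m(K)>0$, and $M$ is increasing. Therefore
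$$C(K^\circ)\le C^\dagger+\Lambda(K^\circ)=C^\dagger+\frac{M(K^\circ)}{\alpha^*}\le C^\dagger+\frac{M(K^\dagger)}{\alpha^*}.$$
Finally, $M(K^\dagger)\le cK^\dagger\le C^\dagger$. ∎
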